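# Thresholding Graph Bandits with Few Mistakes

Claude

*Autonomous unpublished manuscript*

## Abstract

In a thresholding graph bandit, a learner must decide which of $N$ arms have means above a threshold, given a graph on which the means are smooth. The graph matters most when the budget is far below $N$ and a small fraction $\eta$ of mistakes is acceptable. We determine the sample complexity of this regime for every weighted graph and every profile of gaps. It is the sum $H$ of the positive eigenvalues of $\mathrm{diag}(\Delta_i^{-2})-\gamma L$, after $\eta N$ arms are exempted. Here $\Delta_i$ are the gaps, $L$ is the Laplacian, and $\gamma$ is the number of mistakes allowed per unit of Dirichlet energy. We give an algorithm, GrAVE, that makes $O(\eta N)$ mistakes from $O(H\log^2(1/\eta))$ samples without knowing the gaps. We prove that every algorithm with a comparable guarantee needs $\Omega(H/\log(1/\eta))$ samples. All constants are universal, so no factor depends on the graph, its size or the smallest gap.

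## 1 INTRODUCTION

Many screening tasks ask which of a large number of options clear a fixed bar: which sites in a lake lack oxygen, or which blogs lean toward one party. The thresholding bandit of Locatelli et al. (2016) models such tasks. Its complexity is $H_0=\sum_i\Delta_i^{-2}$, where $\Delta_i$ measures the distance of arm $i$ from the threshold. For bounded rewards, $H_0$ is at least proportional to the number of arms.

LeJeune, Dasarathy and Baraniuk (2020) proposed to break this barrier with a similarity graph. In experiments, their algorithm GrAPL classifies most arms after sampling only a fraction of them. Their theorem, however, concerns classifying *every* arm. It is informative only once the budget exceeds $H_0$ times the noise level times the Laplacian norm of the means. Their lower bound covers disjoint cliques. This leaves open the question behind the model: given a graph and an instance, how many samples does it take to get most arms right?

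In this paper, we answer that question. The gaps and the graph enter through a single Schrödinger operator, $\gamma L-\mathrm{diag}(\Delta_i^{-2})$, and the complexity is the total magnitude of its negative eigenvalues (Section 2). We present an algorithm that attains this complexity, together with a lower bound on every graph (Section 3). The two budgets differ only by logarithms of the target error rate, and the mistake bounds only by universal constants. Finally, we evaluate the complexity on several families of graphs (Section 4).

## 2 APPROXIMATE THRESHOLDING ON GRAPHS

### 2.1 Thresholding Graph Bandits

There are $N$ arms with unknown means $\mu\in\mathbb R^N$. We normalize the threshold to $0$ and assume that every reward $X$ satisfies $\mathbb E X^2\le1$. After rescaling, this covers bounded means with any noise of bounded variance. The learner samples $T$ arms sequentially, receives independent rewards, and then assigns a sign to each arm.

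Fix a precision $\varepsilon\in(0,1]$ and put $\Delta_i=|\mu_i|+\varepsilon$. The loss $\mathrm{Err}(\mu)$ is the number of arms with $|\mu_i|\ge\varepsilon$ that receive the wrong sign. The learner knows a graph with weights $w_{ij}\ge0$ and Laplacian $L$. The *energy* of a vector $f$ is
$$\|f\|_L^2=f^\top Lf=\sum_{i<j}w_{ij}(f_i-f_j)^2 .$$
Note that $\|\Delta\|_L\le\|\mu\|_L$. Throughout, $c$ and $C$ denote positive universal constants whose values may change between occurrences.

Without a graph, Tao et al. (2019) and Ouhamma et al. (2021) obtained instance-dependent optimal bounds on the number of mistakes. With a graph, Kocák and Garivier (2020) and Thaker et al. (2022) studied best-arm identification. Mason et al. (2022) treated level sets in kernel spaces. They classify all points whose gap exceeds a floor, and their lower bound is for linear models.

For noiseless binary labels, Guillory and Bilmes (2009) bounded the number of mistakes per unit of cut size. Cesa-Bianchi et al. (2010) optimized this ratio on trees, and Cohen-Addad et al. (2025) approximated the corresponding selection problem on general graphs. We adopt the same kind of guarantee, mistakes per unit of energy, for noisy rewards with unknown and unequal gaps.

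### 2.2 The Complexity

For a symmetric matrix $X$, let $X_+$ be its positive part, so that
$$\operatorname{tr}X_+=\max_{0\preceq P\preceq I}\operatorname{tr}(XP).\tag{1}$$
For $Z\subseteq[N]$, let $Q_Z$ be the diagonal matrix with entries $\Delta_i^{-2}$ outside $Z$ and $0$ on $Z$.

**Definition 2.1.** For $\gamma>0$ and real $0<k\le N/2$, the **graph complexity** of $\mu$ is
$$H_{\gamma,k}(\mu)=\min_{|Z|\le k}\operatorname{tr}\,(Q_Z-\gamma L)_+ .$$

We abbreviate $H=H_{\gamma,k}(\mu)$ and $\ell=\log(4N/k)$. Here $k=\eta N$ is the target number of mistakes, and the natural value of $\gamma$ is $k/\|\mu\|_L^2$.

By (1), $H$ is nonincreasing in $\gamma$ and $k$, and $H\le H_0$. Taking $P=\mathbf 1\mathbf 1^\top/N$ gives $H\ge1/8$. Eigenvalue sums of this kind are the subject of the inequalities of Lieb and Thirring (1976). An argument of Rumin (2011) gives the following explicit bound.

**Proposition 2.2.** *Let $\sigma_i(E)$ be the $i$-th diagonal entry of the projection onto the eigenspaces of $L$ with eigenvalues at most $E$. For every $Z$ with $|Z|\le k$,*
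$$H\le2\sum_{i\notin Z}\frac1{\Delta_i^2}\,\sigma_i\!\Big(\frac2{\gamma\Delta_i^2}\Big).$$

Each arm thus pays its usual price $\Delta_i^{-2}$, discounted by its leverage in a frequency band set by its own gap.

### 2.3 A Non-adaptive Approach

We first describe the linear procedures available to an oracle that knows the gaps.

**Definition 2.3.** A **$(b,\beta)$-design** consists of an allocation $n\in\mathbb R_{\ge0}^N$ with $\sum_jn_j=b$, a matrix $K\in\mathbb R^{N\times N}$, and precisions $p\in\mathbb R^N_{\ge0}$, such that
$$p_i\sum_j\frac{K_{ij}^2}{n_j}\le1\quad\text{for all }i,\tag{2}$$
$$\sum_ip_i\big(f_i-(Kf)_i\big)^2\le\beta\|f\|_L^2\quad\text{for all }f\in\mathbb R^N.\tag{3}$$
Row $i$ of $K$ is zero when $p_i=0$. We use $0/0=0$, and $x/0=\infty$ for $x>0$.

To run a design with integer $b$, draw arms $\pi_1,\dots,\pi_b$ independently from $n/b$, observe rewards $x_1,\dots,x_b$, and set
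$$\widehat\mu_i=\sum_{t=1}^b\frac{K_{i\pi_t}\,x_t}{n_{\pi_t}}.\tag{4}$$
Then $\mathbb E\widehat\mu=K\mu$. Condition (2) gives $\operatorname{Var}\widehat\mu_i\le1/p_i$, and condition (3) bounds the total bias.

**Proposition 2.4.** *Suppose $\gamma\|\mu\|_L^2\le k$, and let $\alpha\ge1$. If $b\ge C\alpha H\ell$, then there is a $(b,1536\alpha\gamma)$-design with $p_i\ge\alpha\Delta_i^{-2}$ for all but $Ck$ arms. If $b\ge2\alpha HN/k$, there is such a design with uniform $n$.*

Both $n$ and $K$ depend on the gaps. The next section removes this dependence.

## 3 GrAVE

Our algorithm is called GrAVE, for **Gr**aph-based **A**bstention and **V**oting with **E**quitable designs. It rests on two observations.

First, the attainable precision vectors form a convex set. The proportionally fair point of that set (Kelly et al., 1998) therefore gives most arms a constant fraction of the precision they would get under any other design, including the oracle's.

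Second, the learner can see which arms were served poorly, because their confidence index is small. Raising their weights, as in boosting with bounded weights (Servedio, 2003), extends the guarantee to all but $O(k)$ arms.

**Algorithm 1 (GrAVE).**

*Input:* $L,\varepsilon,\gamma$, a number of rounds $J$ and a batch size $b$. The budget is $T=Jb$.

*Constants:* $z=1000$, $\alpha=400z^2$, $\beta=1536\alpha\gamma$.

1. Set $u_i\leftarrow1$ for all $i$.
2. In each of the $J$ rounds:
   - Choose a $(b,\beta)$-design that maximizes $\sum_iu_i\log p_i$.
   - Run it on fresh samples and compute $\widehat\mu$ by (4).
   - Each arm with $(|\widehat\mu_i|+\varepsilon)\sqrt{p_i}\ge z$ *votes* for the sign of $\widehat\mu_i$, and $u_i\leftarrow u_i/2$.
   - Each other arm *abstains*, and $u_i\leftarrow\min\{1,8u_i\}$.
3. Assign each arm the majority of its votes, breaking ties arbitrarily.

We take the sign of $0$ to be positive. The index is that of Locatelli et al. (2016), with the design precision in place of the pull count. Choosing the design is a convex program in $O(N^2)$ variables (Lemma A.1). We have not optimized the constants.

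### 3.1 Error Upper Bounds

**Theorem 3.1.** *On any graph, suppose $\gamma\|\mu\|_L^2\le k$, and let $\delta\in(0,1)$. If*
$$J\ge51\log\frac{2N}{k\delta}\qquad\text{and}\qquad b\ge C\,H_{\gamma,k}(\mu)\log\frac{4N}k,$$
*then GrAVE satisfies $\mathrm{Err}(\mu)\le Ck$ with probability at least $1-\delta$.*

Taking $k=\eta N$ and $\delta=\eta$ gives expected error rate $O(\eta)$ from $O(H\log^2(1/\eta))$ samples. Taking $k$ to be a small constant gives exact recovery.

**Remark 3.2.** If the designs are restricted to uniform $n$, then sampling does not depend on the data. The theorem remains true, with the same proof, for $b\ge CHN/k$. Adaptive sampling thus replaces a factor $1/\eta$ in the bound by $\log(1/\eta)$.

### 3.2 Optimality

#### 3.2.1 Lower Bound for Every Graph

Fix a reference instance $\mu$, which the algorithm may know. For another instance $\nu$, let $\mathrm{Err}^\mu(\nu)$ count the wrongly classified arms with $|\nu_i|\ge|\mu_i|+\varepsilon$. This loss is at most $\mathrm{Err}(\nu)$. It gives an adversary no credit for moving arms closer to the threshold. Let $\|\nu-\mu\|_0$ be the number of arms on which the two instances differ.

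**Theorem 3.3.** *On any graph, let $\mu\in[-\frac12,\frac12]^N$, $\varepsilon\le\frac14$ and $\gamma\|\mu\|_L^2\le k$. For every adaptive, randomized algorithm with budget*
$$T\le\frac{H_{\gamma,k}(\mu)}{768\log(4N/k)},$$
*there is an instance $\nu$ with $\pm1$-valued rewards such that*
$$\mathbb E_\nu\,\mathrm{Err}^\mu(\nu)\ge c\,\big(k+\gamma\|\nu\|_L^2+\|\nu-\mu\|_0\big).\tag{5}$$

#### 3.2.2 Matching the Oracle

Let $T^\star$ be the least budget with which an algorithm that knows $\mu$ can guarantee $\mathbb E_\nu\mathrm{Err}^\mu(\nu)\le k+\gamma\|\nu\|_L^2$ on every instance $\nu$.

**Corollary 3.4.** *Under the assumptions on $\mu,\varepsilon,\gamma,k$ in Theorem 3.3:*

*(a) With $O(H\ell^2)$ samples, GrAVE satisfies, for every instance $\nu$,*
$$\mathbb E_\nu\,\mathrm{Err}(\nu)\le C\big(k+\gamma\|\nu\|_L^2+\|\nu-\mu\|_0\big).$$

*(b) If $k\le cN$, then*
$$c\,H_{C\gamma,Ck}(\mu)/\ell\ \le\ T^\star\ \le\ C\,H_{c\gamma,ck}(\mu)\,\ell^2 .$$

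Part (a) is the converse of (5), up to the constant. Part (b), together with Theorem 3.1, shows that not knowing the gaps costs at most a power of $\log(1/\eta)$, up to constant changes in $\gamma$ and $k$.

**Remark 3.5.** Optimality here refers to guarantees that are linear in the energy. The hard instance in (5) may have energy as large as $CN/\gamma$. For fixed $\eta$, this is comparable to $k/\gamma$. We do not claim that $H$ is the minimax complexity of the single ball $\{\nu:\gamma\|\nu\|_L^2\le k\}$ as $\eta\to0$.

### 3.3 Choice of Regularization Parameter

Like GrAPL, GrAVE has a smoothing parameter $\gamma$. Given a bound $\|\mu\|_L\le S$, one takes $\gamma=k/S^2$. Otherwise, $\gamma$ can be selected from the data. Call an arm *undecided* if it abstains in at least $J/2$ rounds.

**Proposition 3.6.** *There is a universal constant $C_1$ with the following property. Run GrAVE with the same $J$ and $b$ for each $\gamma$ in a finite set $\Gamma$. Return the output for the smallest $\gamma$ that leaves at most $C_1k$ arms undecided. If some $\gamma\in\Gamma$ meets the conditions of Theorem 3.1, then with probability at least $1-|\Gamma|\delta$ this output exists and has at most $Ck$ mistakes.*

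## 4 EXAMPLES

### 4.1 Disconnected Cliques

Let the graph consist of unweighted cliques of size $m$, with $\mu$ constant on each. The energy is zero, and $\gamma\ge1/(m\varepsilon^2)$ gives $H\le H_0/m$. Exact recovery therefore takes $O\big((H_0/m)\log N\log(N/\delta)\big)$ samples. This matches the lower bound of LeJeune et al. (2020) up to logarithms. Their upper bound for this family, at fixed regularization, has an additional factor $N$.

### 4.2 Clustered Graphs

Let $\lambda_1\le\dots\le\lambda_N$ be the eigenvalues of $L$, and suppose all gaps are at least $\Delta$. Then $H\le\sum_j(\Delta^{-2}-\gamma\lambda_j)_+$. This is a weighted eigenvalue count, akin to the effective dimension of Valko et al. (2014).

If $\lambda_{D+1}>0$, the choice $\gamma=1/(\Delta^2\lambda_{D+1})$ gives $H\le D/\Delta^2$. Hence $O(D\Delta^{-2}\log^2(1/\eta))$ samples give error rate $O(\eta)$ whenever $\eta N\ge\|\mu\|_L^2/(\Delta^2\lambda_{D+1})$.

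### 4.3 Spatial Fields

On the torus $\mathbb Z_n^d$, the eigenvalue formula gives $\sigma_i(E)=O_d(1/N+E^{d/2})$. Suppose that $\|\mu\|_L^2=O(N/n^2)$, and that $O(Nt)$ arms have $|\mu_i|\le t$ for each $t\ge1/n$. Both conditions hold for samples of a smooth function whose gradient does not vanish on its zero set.

Let $\eta$ be at least a large multiple of $1/n$. Take $\gamma$ of order $\eta n^2$, and exempt the arms with $|\mu_i|$ below a small multiple of $\eta$. Summing Proposition 2.2 over dyadic ranges of the gap gives $H=O(\eta^{-1-3d/2})$, independently of $n$ and $\varepsilon$.

## 5 CONCLUDING REMARKS

We have shown that one eigenvalue sum governs approximate thresholding on every graph, and that a learner can attain it without knowing the gaps. The budgets in our two theorems differ by a factor $O(\log^3(1/\eta))$, and we do not know the optimal powers. GrAVE also needs much more computation than the Laplacian solves of GrAPL. An implementation in nearly linear time would be needed for very large graphs.

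## A USEFUL LEMMAS

For a positive semidefinite matrix $\Lambda$ and Euclidean vectors $F=(F_i)$, write $\|F\|_\Lambda^2=\sum_{i,j}\Lambda_{ij}\langle F_i,F_j\rangle$. For a Laplacian this equals $\sum_{i<j}w_{ij}|F_i-F_j|^2$, so applying a 1-Lipschitz map to every $F_i$ cannot increase it.

We also use a standard Chernoff bound. If each of $J$ successive events has conditional probability at most $q$ given the past, then for $x\ge q$,
$$\mathbb P(\text{at least }xJ\text{ of them occur})\le(eq/x)^{xJ}.\tag{6}$$

The proofs of the next four lemmas are in Section G.

**Lemma A.1.** *The $(b,\beta)$-designs form a compact convex set in the variables $(n,\mathrm{diag}(p)K,p)$. For positive weights $u$, a maximizer of $\sum_iu_i\log p_i$ exists and has all $p_i>0$. The precisions $p^*$ of any other design satisfy*
$$\sum_iu_i\,p_i^*/p_i\le\sum_iu_i.$$
*The same holds within the designs with uniform $n$.*

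**Lemma A.2.** *Let $A$ be a finite set, $v\in\mathbb R_{>0}^A$, $\Lambda\succeq0$ and $\theta>0$. There are a set $Z\subseteq A$ and vectors $(F_i)_{i\in A}$ with $\sum_iF_iF_i^\top\preceq I$ such that*
$$\operatorname{tr}\big(\mathrm{diag}(v\mathbf 1_{A\setminus Z})-\Lambda\big)_++\theta|Z|\le2\sum_i\min\{v_i|F_i|^2,\theta\}-\|F\|_\Lambda^2 .$$

**Lemma A.3.** *Let $A$ be the disjoint union of finite sets $A'$ and $Z$. Suppose $M,\Lambda\succeq0$ satisfy $|g_{A'}|^2\le g^\top(M+\Lambda)g$ for all $g\in\mathbb R^A$. Let $\rho>0$ and $h=\operatorname{tr}M+\rho|Z|>0$. Then there are $n\in(0,2\rho]^A$ and $K\in\mathbb R^{A'\times A}$ such that:*

1. *$\sum_jn_j\le2h+16h\log(1+\rho|A|/h)$;*
2. *$|g_{A'}-Kg|^2\le2g^\top\Lambda g$ for all $g$;*
3. *all but $8h/\rho$ elements $i\in A$ lie in $A'$ and satisfy $\sum_jK_{ij}^2/n_j\le1$.*

**Lemma A.4.** *For $s>0$, let $\Psi(x,s)$ be the vector with the direction of $x$ and length $\min\{s,(|x|-s)_+\}$. Then $|\Psi(x,s)|\le|x|/2$, and for $x\ne0$,*
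$$|\Psi(x,s)-\Psi(y,s')|\le6s\,|x-y|/|x|+|s-s'|.$$

## B PROOF OF PROPOSITION 2.2

Let $P$ be the projection onto the positive eigenspaces of $Q_Z-\gamma L$, and let $\Pi_E$ be the projection that defines $\sigma_i(E)$. Since $L=\int_0^\infty(I-\Pi_E)\,dE$,
$$\operatorname{tr}(LP)=\sum_i\int_0^\infty|P(I-\Pi_E)e_i|^2\,dE .$$
Moreover, $P_{ii}=|Pe_i|^2\le2|P(I-\Pi_E)e_i|^2+2\sigma_i(E)$. Keep only the terms with $i\notin Z$, and integrate each up to $E_i=2/(\gamma\Delta_i^2)$. Since $\sigma_i$ is nondecreasing,
$$\gamma\operatorname{tr}(LP)\ge\sum_{i\notin Z}\Delta_i^{-2}\big(P_{ii}-2\sigma_i(E_i)\big).$$
Rearranging bounds $\operatorname{tr}((Q_Z-\gamma L)P)$ as claimed. ∎

## C PROOF OF PROPOSITION 2.4

Put $\theta=H/k$. Multiplying $n$, $p$ and $\beta$ by $\alpha$ preserves (2) and (3), and so does increasing $n$. It therefore suffices to treat $\alpha=1$ and to find an allocation with total at most $CH\ell$ and entries at most $2\theta$.

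### C.1 Splitting the Arms by Gap

Let $r$ range over the integer powers of $2$ for which $A_r=\{i:r\le\Delta_i<2r\}$ is nonempty. Put $\Omega_r=\{i:r/2<\Delta_i<4r\}$, and let $L_r$ be the Laplacian of the edges that touch $\Omega_r$. Each arm belongs to at most three sets $\Omega_r$, so
$$\sum_rL_r\preceq6L.\tag{7}$$
Let $\Lambda_r$ be the Schur complement of $L_r$ on $A_r$, defined by
$$g^\top\Lambda_rg=\min\{\|f\|_{L_r}^2:f_{A_r}=g\}.$$

Apply Lemma A.2 on $A_r$, with $v_i=r^{-2}$ and $\Lambda=128\gamma\Lambda_r$, to obtain $Z_r$ and $F^r$. Define
$$M_r=\big(r^{-2}\mathrm{diag}(\mathbf 1_{A_r\setminus Z_r})-128\gamma\Lambda_r\big)_+,\qquad h_r=\operatorname{tr}M_r+\theta|Z_r|,$$
$$m_r=\sum_{i\in A_r}\min\{r^{-2}|F_i^r|^2,\theta\},\qquad e_r=\|F^r\|_{\Lambda_r}^2 .$$
The lemma states that $h_r\le2m_r-128\gamma e_r$. Also $h_r>0$, because $\Lambda_r$ annihilates constant vectors.

### C.2 Comparing the Pieces with $H$

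We claim that
$$\sum_rh_r\le3300H.\tag{8}$$
We build a test matrix for (1) by a variant of IMS localization (see Simon, 1983).

Extend each coordinate of $F^r$ to all arms with minimal $L_r$-energy. Project every resulting vector onto the ball of radius $r\sqrt\theta$, and call the result $\bar F^r$. Then $\|\bar F^r\|_{L_r}^2\le e_r$.

Let $\chi_r$ equal $1$ on $[r,2r]$, vanish outside $(r/2,4r)$, and be linear in between. It is $(2/r)$-Lipschitz. Put $G_i=\chi_r(\Delta_i)\bar F_i^r$, which vanishes outside $\Omega_r$. We have
$$|G_i-G_j|\le|\bar F_i^r-\bar F_j^r|+2\sqrt\theta\,|\Delta_i-\Delta_j|,$$
and therefore $\|G\|_L^2\le2e_r+8\theta\|\Delta\|_{L_r}^2$.

View $G$ as a matrix with rows $G_i$, and set $P^r=G(I+G^\top G)^{-1}G^\top$. Then
$$0\preceq P^r\preceq\mathrm{diag}(\mathbf 1_{\Omega_r}),\qquad P^r_{ii}\le\theta r^2,\qquad\operatorname{tr}(LP^r)\le\|G\|_L^2 .$$
The matrix $S=\sum_{i\in A_r}\bar F_i^r(\bar F_i^r)^\top$ satisfies both $S\preceq G^\top G$ and $S\preceq I$. The function $x/(1+x)$ is increasing and is at least $x/2$ on $[0,1]$. Hence
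$$\operatorname{tr}P^r\ge\tfrac12\operatorname{tr}S=\tfrac12r^2m_r.$$

Let $Z$ attain the minimum in Definition 2.1. Since $\Delta_i<4r$ on $\Omega_r$,
$$\operatorname{tr}(Q_ZP^r)\ge\frac{m_r}{32}-\frac{\theta|Z\cap\Omega_r|}{16}.$$
Now apply (1) to $P=\frac13\sum_rP^r\preceq I$, and use (7):
$$3H\ge\sum_r\Big(\frac{m_r}{32}-2\gamma e_r\Big)-\frac{3\theta k}{16}-48\theta\gamma\|\mu\|_L^2\ge\frac1{64}\sum_rh_r-\Big(48+\frac3{16}\Big)H .$$
This proves (8).

### C.3 Assembling the Design

By the definition of $M_r$, Lemma A.3 applies on $A_r$ with
$$Z=Z_r,\qquad M=r^2M_r,\qquad\Lambda=128\gamma r^2\Lambda_r,\qquad\rho=\theta r^2,\qquad h=r^2h_r.$$
Multiply the resulting allocation by $r^{-2}$, so that its entries are at most $2\theta$. Give each arm satisfying item 3 its row of $K$ and precision $p_i=r^{-2}\ge\Delta_i^{-2}$. Give the other arms zero rows and zero precision.

Combining the sets $A_r$ yields (2). By (8), at most $8\sum_rh_r/\theta\le Ck$ arms have zero precision. By item 2 and (7), the left side of (3) is at most
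$$\sum_r256\gamma\|f\|_{L_r}^2\le1536\gamma\|f\|_L^2.$$
Finally, the total allocation is at most $\sum_r\big[2h_r+16h_r\log(1+\theta|A_r|/h_r)\big]$. The function $(h,x)\mapsto h\log(1+x/h)$ is concave and homogeneous, hence superadditive, and it increases with $h$. By (8) and $\theta N=HN/k$, the total is at most $CH\ell$. ∎

## D PROOF OF THEOREM 3.1 AND PROPOSITION 3.6

In a given round, call arm $i$

- *biased* if $\sqrt{p_i}\,|(K\mu)_i-\mu_i|\ge z/2$;
- *noisy* if $\sqrt{p_i}\,|\widehat\mu_i-(K\mu)_i|\ge z/2$.

By (3), each round has at most $k_0=4\beta\|\mu\|_L^2/z^2\le Ck$ biased arms. By Chebyshev's inequality, each arm is noisy with conditional probability at most $q=4/z^2$, given the earlier rounds.

An arm that is neither has $|\widehat\mu_i-\mu_i|<z/\sqrt{p_i}$. This has two consequences.

(i) If $|\mu_i|\ge\varepsilon$, the arm does not vote wrongly. A wrong vote would give $|\widehat\mu_i-\mu_i|\ge|\widehat\mu_i|+\varepsilon\ge z/\sqrt{p_i}$.

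(ii) If $p_i\ge4z^2\Delta_i^{-2}$, the arm votes. Indeed, $|\widehat\mu_i|+\varepsilon>\Delta_i-z/\sqrt{p_i}\ge z/\sqrt{p_i}$.

### D.1 The Decided Arms

A mistake on an arm that is not undecided requires at least $J/4$ wrong votes. By (i), the arm is then biased in at least $J/8$ rounds or noisy in at least $J/8$ rounds.

The first case covers at most $8k_0$ arms. By (6), the second has probability at most $(8eq)^{J/8}\le e^{-J}$ for each arm. By Markov's inequality, it covers more than $k$ arms with probability at most $(N/k)e^{-J}\le\delta/2$. Thus, with probability at least $1-\delta/2$,
$$\mathrm{Err}(\mu)\le\#\{\text{undecided arms}\}+8k_0+k.\tag{9}$$
This step does not use the assumption on $b$.

### D.2 The Total Weight

Let $p^*$ be the precisions of the design in Proposition 2.4. Choose $k_1=Ck\ge k$ to bound the sum of $k_0$ and the number of arms exceptional for that design. Let $U_s=\sum_iu_i$ after round $s$, with $U_0=N$.

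Call round $s$ *bad* if its noisy arms enter it with total weight above $U_{s-1}/100$. This has conditional probability at most $100q$. By (6), the number $B$ of bad rounds satisfies
$$\mathbb P(B\ge J/102)\le(10200eq)^{J/102}\le e^{-J/51}\le\delta/2 .$$
Assume from now on that $B<J/102$.

By (ii), an abstaining arm is noisy, biased or exceptional, or else it has $p_i^*/p_i>100$. By Lemma A.1, arms of the last kind have total weight at most $U_{s-1}/100$. All weights are at most $1$. So in a round that is not bad,
$$U_s\le\frac{U_{s-1}}2+8\Big(\frac{U_{s-1}}{50}+k_1\Big)\le\frac34\max\{U_{s-1},100k_1\}.$$
In every round, $U_s\le8U_{s-1}$.

Put $x_s=\log_2\max\{1,U_s/(100k_1)\}$, and call round $s$ *heavy* if $x_s>0$. A bad round raises $x$ by at most $3$. Any other round does not raise it, and lowers it by at least $0.4$ if the round is heavy. Since $x_0\le\log_2(N/k)$ and $x_J\ge0$, the number of heavy rounds is at most
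$$B+2.5(x_0+3B)\le J/6 .$$

### D.3 The Undecided Arms

Suppose an arm abstains $v\ge J/2$ times, and $v'$ of these abstentions leave it with weight $1$. Each of its other abstentions multiplies its weight by exactly $8$. Its final weight therefore satisfies
$$0\ge\log_2u_i\ge3(v-v')-(J-v),$$
which gives $v'\ge J/3$. The arm thus has weight $1$ after at least $J/6$ rounds that are not heavy. After each such round, at most $100k_1$ arms have weight $1$. Hence at most $600k_1$ arms are undecided, and (9) proves Theorem 3.1.

For Proposition 3.6, take $C_1=600k_1/k$, and let $\gamma^*\in\Gamma$ meet the conditions. With probability at least $1-|\Gamma|\delta$, the run for $\gamma^*$ leaves at most $C_1k$ arms undecided, and (9) holds for every $\gamma\le\gamma^*$ in $\Gamma$. The selected value is then at most $\gamma^*$, and (9) gives the claim. ∎

## E PROOF OF THEOREM 3.3

We turn a spectral embedding into a prior centered at $\mu$. Truncating at a level chosen by averaging is a device of Maz'ya (2011). Lee et al. (2014) localize spectral embeddings in a related way.

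### E.1 A Helpful Level

Put $\theta=H/k$, and apply Lemma A.2 with $v_i=\Delta_i^{-2}$ and $\Lambda=\gamma L$. Its left side is at least $H$. This holds by definition if $|Z|\le k$, and because $\theta|Z|>H$ otherwise. Set
$$q_i=|F_i|^2/\Delta_i^2,\qquad m(t)=\#\{i:q_i\ge t\},\qquad\mathcal I=\int_0^\theta m(t)\,dt=\sum_i\min\{q_i,\theta\}.$$
Then $2\mathcal I\ge H+\gamma\|F\|_L^2$. With $q_{ij}=\max\{q_i,q_j\}$, define for $t>0$
$$e(t)=\gamma\sum_{i<j:\;4q_{ij}>t}w_{ij}\frac{|F_i-F_j|^2}{q_{ij}},\qquad\text{so that}\qquad\int_0^\infty e(t)\,dt=4\gamma\|F\|_L^2 .$$

Let $t_0=H/(4N)$. Since $m\le N$, we have $\int_{t_0}^\theta m(t)\,dt\ge\mathcal I-H/4\ge\mathcal I/2$. Over the same interval, the integrals of $k$, $e(t)$, $m(t/4)$ and $H/(t\ell)$ are at most $2\mathcal I$, $8\mathcal I$, $4\mathcal I$ and $2\mathcal I$, respectively. Some $t\in[t_0,\theta]$ therefore satisfies
$$k+e(t)+m(t/4)+\frac H{t\ell}\le32\,m(t).\tag{10}$$
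Fix this $t$ and write $m=m(t)$. Call the $m$ arms with $q_i\ge t$ the *core*.

### E.2 The Prior

Put $G_i=\Psi(2F_i/\sqrt t,\Delta_i)$. Then $|G_i|\le\Delta_i$, with equality on the core, and $G_i=0$ when $q_i\le t/4$. Each $G_i$ is $F_i$ times a factor in $[0,t^{-1/2}]$, so $\sum_iG_iG_i^\top\preceq I/t$. Applying Lemma A.4 on each edge, from the endpoint with the larger $q_i$, gives
$$\gamma\|G\|_L^2\le72e(t)+2\gamma\|\Delta\|_L^2 .$$

Next we decorrelate arms whose gaps are very different. The matrix
$$\kappa_{ij}=\frac{2\Delta_i\Delta_j}{\Delta_i^2+\Delta_j^2}=\int_0^\infty2\Delta_i\Delta_j\,e^{-s\Delta_i^2}e^{-s\Delta_j^2}\,ds$$
is positive semidefinite. By the Schur product theorem, so is $\Sigma_{ij}=\kappa_{ij}\langle G_i,G_j\rangle$. Draw $f\sim\mathcal N(0,\Sigma)$. We have
$$\mathbb E(f_i-f_j)^2=|G_i-G_j|^2+2(1-\kappa_{ij})\langle G_i,G_j\rangle\le|G_i-G_j|^2+(\Delta_i-\Delta_j)^2 ,$$
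and hence $\gamma\,\mathbb E\|f\|_L^2\le72e(t)+3k$. Since $\kappa_{ij}\le2\Delta_i/\Delta_j$, every $j$ also satisfies
$$\sum_i\frac{\Sigma_{ij}^2}{\Delta_i^2}\le\frac4{\Delta_j^2}\sum_i\langle G_i,G_j\rangle^2\le\frac4t.\tag{11}$$

Let $\Phi$ be the standard normal distribution function, and let $\psi=2\Phi-1$. The function $\psi$ is odd and 1-Lipschitz. Its inverse is 2-Lipschitz on $[-\frac12,\frac12]$, and $\psi(2x)\ge x$ on $[0,\frac34]$. Define
$$y_i=\psi^{-1}(\mu_i)+f_i,\qquad\nu_i=\psi(y_i).$$
By (10),
$$\mathbb E\big[k+\gamma\|\nu\|_L^2+\|\nu-\mu\|_0\big]\le8k+72e(t)+m(t/4)\le2304\,m.\tag{12}$$

### E.3 What the Samples Reveal

When arm $j$ is pulled, reveal $y_j$ plus independent standard Gaussian noise. The sign of this observation is a $\pm1$ reward with mean $\nu_j$. A lower bound for this more informative experiment therefore suffices.

Let $D$ be the diagonal matrix of final pull counts. The sampling rule contributes no factor involving $f$ to the likelihood. Given the history and the algorithm's randomness, $f$ is thus Gaussian, with some mean $\bar f$ and covariance
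$$\Sigma'=\Sigma^{1/2}(I+\Sigma^{1/2}D\Sigma^{1/2})^{-1}\Sigma^{1/2}.$$
In particular, $\Sigma-\Sigma D\Sigma\preceq\Sigma'\preceq\Sigma$. By (11), on every history,
$$\sum_{i\in\text{core}}\Big(1-\frac{\Sigma'_{ii}}{\Delta_i^2}\Big)\le\frac{4T}t ,$$
and each summand is nonnegative. By the law of total variance, $\mathbb E\sum_{i\in\text{core}}\bar f_i^2/\Delta_i^2\le4T/t$ as well.

It follows that the expected number of core arms with $\Sigma'_{ii}<\Delta_i^2/2$ or $|\bar f_i|>\Delta_i$ is at most $12T/t$. By (10) and $T\le H/(768\ell)$, this is at most $m/2$.

For any other core arm, the posterior of $y_i$ has mean at most $3\Delta_i$ in absolute value, and variance at least $\Delta_i^2/2$. Each of the events $y_i\ge2\Delta_i$ and $y_i\le-2\Delta_i$ then has posterior probability at least $\Phi(-5\sqrt2)$. These events imply $\nu_i\ge\Delta_i$ and $\nu_i\le-\Delta_i$, respectively. Whichever sign the algorithm assigns, one of them is a mistake counted by $\mathrm{Err}^\mu$. Hence
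$$\mathbb E\,\mathrm{Err}^\mu(\nu)\ge\Phi(-5\sqrt2)\,m/2.$$
Comparing with (12), some realization of $\nu$ satisfies (5) with $c=\Phi(-5\sqrt2)/4608$. ∎

## F PROOF OF COROLLARY 3.4

(a) Take $J=\lceil51\log(2N^2/k^2)\rceil$ and $b=\lceil CH\ell\rceil$. Given $\nu$, put $k'=k+\gamma\|\nu\|_L^2+\|\nu-\mu\|_0$. The claim is trivial if $k'>N/2$. Otherwise, exempting also the arms where $\nu\ne\mu$ shows that $H_{\gamma,k'}(\nu)\le H$. Apply Theorem 3.1 to $\nu$, with $k'$ in place of $k$ and $\delta=k/N$.

(b) The lower bound is Theorem 3.3 applied with $(C\gamma,Ck)$, for $C$ large enough.

For the upper bound, take the design of Proposition 2.4 for $(c\gamma,ck)$ and $\alpha=64$. Run it $J=\lceil2\log(2N/k)\rceil$ times and return the majority signs. By (3), at most $6144c\gamma\|\nu\|_L^2$ non-exceptional arms have bias at least $\Delta_i/2$.

Consider any other non-exceptional arm with $|\nu_i|\ge\Delta_i$. By Chebyshev's inequality, each run gives it the wrong sign with probability at most $1/16$. By (6), its majority is wrong with probability at most $e^{-J/2}\le k/(2N)$. For small enough $c$, the expected loss is therefore at most $k+\gamma\|\nu\|_L^2$. ∎

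## G PROOF OF LEMMAS

### G.1 Proof of Lemma A.1

With $Y=\mathrm{diag}(p)K$, conditions (2) and (3) become
$$\sum_j\frac{Y_{ij}^2}{n_j}\le p_i,\qquad\sum_i\frac{(p_if_i-(Yf)_i)^2}{p_i}\le\beta\|f\|_L^2 .$$
The function $x^2/y$ is convex and lower semicontinuous on $y\ge0$, so these conditions define a closed convex set. By a Schur complement, the second family of conditions is a single linear matrix inequality.

Taking $f=\mathbf 1$ gives $\sum_jY_{ij}=p_i$. Cauchy–Schwarz then gives $p_i\le b$, and so $|Y_{ij}|\le b$. The set is therefore compact.

The choice $K=I$, $n_i=p_i=b/N$ is feasible, so a maximizer exists and has all $p_i>0$. The derivative of the objective toward another design is $\sum_iu_i(p_i^*-p_i)/p_i$, and it must be nonpositive. Fixing $n$ to be uniform changes nothing in this argument. ∎

### G.2 Proof of Lemma A.2

The function
$$\varphi(a,P)=\sum_i\big[a_iv_iP_{ii}+(1-a_i)\theta\big]-\tfrac12\operatorname{tr}(\Lambda P)$$
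is affine in each of $a\in[0,1]^A$ and $0\preceq P\preceq I$. By the minimax theorem and (1), there are $a$ and $P$ with
$$\operatorname{tr}\big(\mathrm{diag}(av)-\tfrac12\Lambda\big)_++\theta\sum_i(1-a_i)=\sum_i\min\{v_iP_{ii},\theta\}-\tfrac12\operatorname{tr}(\Lambda P).$$
Take $Z=\{i:a_i<1/2\}$ and $F_i=P^{1/2}e_i$. By the monotonicity of $\operatorname{tr}(\cdot)_+$, the left side above is at least half the left side in the lemma. The right side above is exactly half the right side in the lemma. ∎

### G.3 Proof of Lemma A.3

*An approximating subspace.* Let $M'$ and $M''$ be the diagonal blocks of $M$ on $A'$ and $Z$. Since $M\succeq0$,
$$g^\top Mg\le2g_{A'}^\top M'g_{A'}+2g_Z^\top M''g_Z.$$
Define the quadratic form $\mathcal B(g)=2g^\top\Lambda g+4g_Z^\top M''g_Z$.

The matrix $M'$ has at most $4h$ eigenvalues above $1/4$. Let $\mathcal K$ consist of the vectors $g$ for which $g_{A'}$ is orthogonal to the corresponding eigenvectors. On $\mathcal K$, the hypothesis gives $|g_{A'}|^2\le\mathcal B(g)$.

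Choose a complement of $\mathcal K$ that is $\mathcal B$-orthogonal to it. To obtain one, take a basis of any complement and subtract from each vector a $\mathcal B$-nearest point of $\mathcal K$. Let $\mathcal U$ be the restriction of this complement to $A'$. Then $\dim\mathcal U\le4h$, and decomposing $g$ along the two subspaces gives
$$\operatorname{dist}(g_{A'},\mathcal U)^2\le\mathcal B(g)\quad\text{for all }g.$$

*A sequential fit.* For nonempty $S\subseteq A'$, the orthogonal projection of $\mathbb R^S$ onto $\mathcal U|_S$ has trace at most $4h$. Some diagonal entry is therefore at most $4h/|S|$. Starting from $S=A'$, place such an element last, remove it, and repeat. This numbers $A'$ as $1,2,\dots$ so that the projection $\Pi_i$ onto $\mathcal U|_{[i]}$ has $(\Pi_i)_{ii}\le4h/i$.

Let row $i$ of $K'$ be the last row of $\Pi_i$, padded with zeros. It is supported on $[i]$, and its squared norm is at most $4h/i$.

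Put $d_i=\operatorname{dist}(g_{[i]},\mathcal U|_{[i]})^2$, with $d_0=0$. The best fit on $[i]$ has squared error at least $d_{i-1}$ on $[i-1]$. Thus
$$d_i\ge d_{i-1}+\big(g_i-(K'g_{A'})_i\big)^2.$$
Summing gives $|g_{A'}-K'g_{A'}|^2\le\mathcal B(g)$. Residual bounds of this kind are familiar from recursive least squares (see Hassibi and Kailath, 2001).

*A correction from $Z$.* By the last inequality, the linear map
$$\big((2\Lambda)^{1/2}g,\ 2(M'')^{1/2}g_Z\big)\longmapsto g_{A'}-K'g_{A'}$$
is a well-defined contraction, as in Douglas (1966). Extend it by zero on the orthogonal complement of its domain, and write it in blocks as $(R_1,R_2)$. Set
$$K''=2R_2(M'')^{1/2},\qquad Kg=K'g_{A'}+K''g_Z.$$
Then $g_{A'}-Kg=R_1(2\Lambda)^{1/2}g$, which proves item 2. The squared Frobenius norm of $K''$ is at most $4\operatorname{tr}M$.

*The allocation.* Set $n_j=2\rho$ on $Z$ and $n_j=2\min\{\rho,4h/j\}$ on $A'$. Then
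$$\sum_jn_j\le2\rho|Z|+\int_0^{|A|}\frac{4\,dx}{1/\rho+x/(4h)}\le2h+16h\log\Big(1+\frac{\rho|A|}h\Big),$$
which is item 1.

If $i\ge4h/\rho$, then $n_j\ge8h/i$ for all $j\le i$. Row $i$ of $K'$ then contributes at most $1/2$ to $\sum_jK_{ij}^2/n_j$. Row $i$ of $K''$ contributes at most $1/2$ unless its squared norm exceeds $\rho$. The number of exceptions in item 3 is therefore at most
$$|Z|+\frac{4h}\rho+\frac{4\operatorname{tr}M}\rho\le\frac{8h}\rho.\qquad∎$$

### G.4 Proof of Lemma A.4

The bound on the length is immediate. Let $\pi_s(x)=sx/\max\{s,|x|\}$, so that $\Psi(\cdot,s)=\pi_{2s}-\pi_s$.

Put $a=\max\{s,|x|\}$ and $a'=\max\{s,|y|\}$. Since $|y|\le a'$ and $|a-a'|\le|x-y|$,
$$|\pi_s(x)-\pi_s(y)|\le\frac{s|x-y|}a+\frac{s|y|\,|a-a'|}{aa'}\le\frac{2s|x-y|}{|x|}.$$
Adding the bounds for the radii $s$ and $2s$ gives $|\Psi(x,s)-\Psi(y,s)|\le6s|x-y|/|x|$. Finally, changing $s$ to $s'$ preserves the direction of $\Psi(y,s)$ and changes its length by at most $|s-s'|$. ∎
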